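\documentclass[journal,draftcls,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Ka}{K_{\mathrm{a}}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\pmi}{p_{\mathrm{m}}}
\newcommand{\pfa}{p_{\mathrm{f}}}
\newcommand{\Ns}{N_{\mathrm{s}}}
\newcommand{\Es}{E_{\mathrm{s}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{The Tree Code of Coded Compressed Sensing Achieves Capacity under Joint Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded compressed sensing, $\Ka$ users cut their messages into fragments and link them with one shared random linear tree code.
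The usual decoder follows one message at a time and needs $\log_2 \Ka$ parity bits per fragment.
This article asks how much of that redundancy is due to the code and how much to the decoder.
We prove that the code loses nothing asymptotically.
For a broad class of slot channels, the original ensemble attains the uniform-input mutual information of the slot to within $o(1)$ bits per user and fragment.
This holds even when there are far more users than message bits, so that the transmitted codewords are highly linearly dependent.
With exact lists at light load, $\log_2 (\Ka/e)$ parity bits per fragment suffice, and no code does better.
The same redundancy therefore supports $e$ times as many users.
When the number of users is proportional to the alphabet size, the tree code attains the uniform-input capacity of the noisy A-channel and of Gaussian slots with soft outputs.
The proof uses earlier message bits as a source of randomness and controls the dependence caused by linearity through permanents of Hadamard submatrices.
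The results are information-theoretic: the joint decoder is not efficient.
\end{abstract}

\begin{IEEEkeywords}
Unsourced multiple access, coded compressed sensing, tree code, A-channel, linear codes.
\end{IEEEkeywords}

\section{Introduction}

In unsourced multiple access~\cite{polyanskiy}, $\Ka$ devices each send $B$ bits using a common codebook, and the receiver must list their messages.
The coded compressed sensing (CCS) scheme of Amalladinne, Chamberland, and Narayanan~\cite{ccs} divides this task among $n$ slots.
A message is encoded into $n$ fragments of $J$ bits, one per slot.
Compressed sensing yields an unordered list of fragments for each slot.
A tree code, whose parity bits are random linear functions of the earlier information bits, tells the receiver which fragments belong together.

The tree decoder starts from each initial fragment and follows all the paths that satisfy the parity checks.
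With $P = nJ - B$ parity bits in total, the expression in~\cite{ccs} for the mean number of erroneous paths per root is at least $\Ka^{n-2}(\Ka-1)2^{-P}$.
Accordingly, the guarantees proved there require more than $(n-1)\log_2 \Ka$ parity bits.
When $J$ is a fixed multiple of $\log_2 \Ka$, this is optimal to first order~\cite{fengler}.
However, the decoder ignores a constraint: the messages must jointly explain every slot.
Lancho, Fengler, and Polyanskiy~\cite{lancho} show that this constraint gives a considerable gain for codebooks with independent entries.
They recover part of the gain for the tree code in simulations, and they leave open the analysis of the tree code when $2^J$ is proportional to $\Ka$.
Other decoders for tree-like codes tolerate missed fragments~\cite{andreev} or exchange soft information with the inner decoder~\cite{ccsamp}.

These works raise a basic question.
What can the tree code achieve with the best possible decoder?
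The code is linear, causal, and common to all the users, and any of these features might carry a penalty.
We show that none does, in the following sense.
\begin{enumerate}
\item For a class of permutation-invariant slot channels, the ensemble of~\cite{ccs} is reliable with essentially as many parity bits per fragment as the per-user equivocation of one slot (Theorem~\ref{thm:main}).
The encoder depends on the channel only through its parity allocation.
\item With exact lists and $\Ka = o(2^J)$, it needs $\log_2(\Ka/e)+o(1)$ parity bits per fragment.
We also find the exact cost of spurious list entries, with a matching converse for all codes (Corollary~\ref{cor:light}).
\item With $\Ka$ proportional to $2^J$, it attains the uniform-input capacity of the noisy A-channel and of Gaussian slots (Corollaries~\ref{cor:prop} and~\ref{cor:gauss}).
For optimal decoding and per-user error, this settles the regime left open in~\cite{lancho}.
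\end{enumerate}
The target rates are the ones expected from unstructured random coding.
What is new, to our knowledge, is that the tree code reaches them.

\subsection{Linear Codes and Multiple Access}

The channel that outputs the set of transmitted symbols is the A-channel of Chang and Wolf~\cite{changwolf}.
Its capacity at proportional load is studied in~\cite{bassalygo}, and noisy versions appear in~\cite{fengler,andreev}.
Stitching is also a planted matching problem in an $n$-partite hypergraph.
When the false hyperedges are independent, Villani and Yang~\cite{villani} locate the recovery threshold at mean degree $e^{n-1}-\frac12+o(1)$, which agrees with our constant $e$.
The false paths of a tree code are far from independent.

Sharing a linear code can be costly.
On the two-user unsourced binary adder channel, linear codes are limited to rate $1/2$ although the capacity is $3/4$~\cite{liva}.
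For two coordinated users, suitably constructed cosets with a common generator matrix do achieve the capacity region~\cite{senkim}.
Such analyses average over the generator matrix, which cannot work for many users with short messages.
A tree code contains at most $BP$ random bits, so every nonempty event about it has probability at least $2^{-BP}$.
Here $BP$ may be polylogarithmic in $\Ka$, while there are $(\Ka!)^{n-1}$ ways to assemble the fragments.
A related issue arises in group testing.
Designs with independently drawn columns are well understood~\cite{coja}, whereas Tran and Scarlett~\cite{tran} ask how the Kautz--Singleton design, which comes from a linear code, performs under optimal decoding.

Our proof takes its randomness from the messages.
The early bits of a message give its user an independent random coset in each later window of slots.
Linearity then matters only when many users are shifted by the same error, and such shifts carry little entropy.

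\subsection{Organization and Notation}

Section~\ref{sec:model} gives the model and Section~\ref{sec:scheme} the scheme.
Section~\ref{sec:perf} derives the main theorem from a bound on one window.
Section~\ref{sec:asym} treats specific channels, and Section~\ref{sec:conc} concludes.
The window bound and the corollaries are proved in the appendices.

Logarithms are binary, $\log^+ x = \max\{\log x,0\}$, and $h_2$ is the binary entropy function.
We write $[a:b]$ for the integers from $a$ to $b$, and $w(<j)$ or $w(\le j)$ for a prefix of a sequence of blocks.
Unless stated otherwise, limits are taken as $\Ka\to\infty$.

\section{System Model}
\label{sec:model}

The messages $w_1,\ldots,w_{\Ka}$ are independent and uniform on $\F_2^B$.
In each slot $j\in[0:n-1]$, every user sends a word of $\F_2^J$.
Put $Q=2^J$, and let the count vector $b\in\mathbb{Z}_+^{Q}$ record how many users send each word.
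The slot output has density $W(y|b)$ with respect to a fixed measure, and the slots are conditionally independent given their inputs.
The channel may depend on $\Ka$ and is defined for any number of users.
For a tuple of words $x$, $W(y|x)$ refers to its count vector.

The receiver outputs a set $\widehat{W}$ of at most $\Ka$ messages.
Its per-user error probability, averaged over the code, is
\begin{equation*}
\Pe = \frac{1}{\Ka}\sum_{i=1}^{\Ka}\Pr\big(w_i\notin\widehat{W}\big).
\end{equation*}
We ask two things of the channel: the receiver can simulate additional users, and hard decisions are informative.

\begin{assumption}\label{as:channel}
The load $\Ka/Q$ converges to some $\lambda\in[0,\infty)$, and the following hold.
\begin{enumerate}[(a)]
\item Given $b'$, a sample of $W(\cdot|b)$ can be converted into a sample of $W(\cdot|b+b')$ without knowledge of $b$.
\item If $\lambda=0$ (light load), the output determines a list $\cL(y)$ that contains all the transmitted words.
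For a constant $\Lambda$, uniformly over inputs with at most $2\Ka$ users, any other word is listed with probability at most $\Lambda\Ka/Q$, and $\Pr(|\cL(y)|>\Lambda\Ka)=o(1/J)$.
\item If $\lambda>0$ (proportional load), the output determines a list $\cL(y)$, and there is a nondecreasing, nonconstant function $\pi$ such that, for each fixed $r\ge0$, a word sent by $r$ users is listed with probability $\pi(r)+o(1)$.
This is required uniformly over words and over inputs of $\Ka$ users with $\|b\|_2^2=(1+\lambda+o(1))\Ka$.
\end{enumerate}
\end{assumption}

The output may contain soft information beyond the list.
There are two main examples.

\emph{Noisy A-channel.}
The output is a list.
Each transmitted word is omitted with probability $\pmi$, and each other word is included with probability $\pfa$, all independently.
For (a), the receiver redraws the membership of the words in the support of $b'$.
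Condition (b) holds if $\pmi=0$ and $\pfa Q=\mathcal{O}(\Ka)$, by Chebyshev's inequality, provided $J=o(\Ka)$.
Condition (c) holds for fixed $\pmi+\pfa<1$.

\emph{Gaussian slot.}
The output is $(\mathbf{A},\mathbf{A}b+z)$, where $z$ is standard Gaussian noise and $\mathbf{A}\in\{\pm\sqrt{\Es}\}^{\Ns\times Q}$ has independent uniform signs, drawn anew in each slot.
For (a), the receiver adds $\mathbf{A}b'$.
Suppose $\lambda>0$, $\Ns/\Ka\to\beta\in(0,\infty)$, and $\Ns\Es\to\mathcal{E}\in(0,\infty]$.
List the words whose columns correlate positively with the received vector.
The Berry--Esseen theorem gives (c) with $\pi(r)=\Phi(r/\sigma)$, where $\sigma^2=1/\mathcal{E}+(1+\lambda)/\beta$ and $\Phi$ is the standard normal distribution function.

\section{Proposed Scheme}
\label{sec:scheme}

\subsection{Encoding Process}

The ensemble is that of~\cite{ccs}.
A message is divided into blocks $w(0),\ldots,w(n-1)$ of lengths $m_j=J-l_j$, with $l_0=0$.
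The fragment sent in slot $j$ is
\begin{equation*}
\big(w(j),\; w(<j)\,G_j\big),
\end{equation*}
where $G_j$ is a uniformly random binary matrix with $l_j$ columns.
The matrices $G=(G_1,\ldots,G_{n-1})$ are independent, shared by all the users, and known to the receiver.

We choose the allocation for a slightly larger population.
Fix $\varepsilon\in(0,1/2]$ and let $K=\lceil(1+\varepsilon)\Ka\rceil$.
Let $X=(X_1,\ldots,X_K)$ be independent uniform words, let $Y$ be the resulting slot output, and define
\begin{equation}\label{eq:ell}
\ell=\frac{H(X|Y)}{K},\qquad R=J-\ell=\frac{I(X;Y)}{K}.
\end{equation}
Slots $0,\ldots,n'$ form the \emph{body} of the code, with
\begin{equation}\label{eq:alloc}
l_j=\lceil j\ell\rceil-\lceil(j-1)\ell\rceil,\qquad j\in[1:n'].
\end{equation}
The remaining $t=n-1-n'$ slots form a short \emph{tail} with more parity bits, specified in Section~\ref{sec:tail}.
We write $\bar w_i=w_i(\le n')$ for the part of message $i$ carried by the body.

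\subsection{Decoding Process}

The receiver first computes the posterior law of $\bar w_1$ given the matrices and outputs of the body.
This law accounts for all the users, and it is the same for each of them.
For a threshold $s$, the receiver forms the shortlist
\begin{equation}\label{eq:short}
\cM=\big\{z:\ \Ka\Pr(\bar w_1=z\mid \text{matrices and outputs of the body})\ge2^{-s}\big\}.
\end{equation}
It has at most $\Ka2^s$ entries.
The receiver then uses the tail to test these entries one at a time.

\section{Performance Analysis}
\label{sec:perf}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:channel} holds, and let $\ell$ and $R$ be given by~\eqref{eq:ell}.
If
\begin{equation*}
J=o(\Ka),\qquad n\to\infty,\qquad \frac{nR}{\log\Ka}\to\infty,
\end{equation*}
then there is a tail of $o(n)$ slots for which the random linear tree code has
\begin{equation*}
P=(n-1)\ell+o(n)\qquad\text{and}\qquad \Pe\to0 .
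\end{equation*}
\end{theorem}

The last hypothesis only asks that a message be much longer than $\log\Ka$ bits.
If $J=c_1\log\Ka$ with $c_1>1$, as in~\cite{ccs}, then $n$ may grow arbitrarily slowly.
There is no upper limit on $n$.

We bound the equivocation of one window, then of all the messages, and then of a single message.
The tail removes what is left.

\subsection{Analysis of One Window}

A channel with $K$ users is \emph{$\Lambda$-confined} if each output $y$ determines a set $\cL^*(y)$ of at most $\Lambda K$ words such that $W(y|x)=0$ unless all the entries of $x$ lie in $\cL^*(y)$.

A \emph{dithered window} consists of $D$ slots.
User $i\in[1:K]$ has blocks $w_i(j)\in\F_2^{m_j}$ and dithers $u_i(j)\in\F_2^{l_j}$, where $m_j+l_j=J$, and sends
\begin{equation}\label{eq:window}
X_i(j)=\big(w_i(j),\; u_i(j)+w_i(<j)\,\Gamma_j\big),\qquad j\in[1:D].
\end{equation}
Here $w_i(<j)$ contains only blocks of the window.
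The blocks, dithers, and matrices $\Gamma_j$ are all independent and uniform.
The outputs are $Y_1,\ldots,Y_D$.

\begin{proposition}\label{prop:window}
For every $\Lambda\ge1$ and $\theta>0$, there is an integer $D$ with the following property.
Let $K\to\infty$ with $J=o(K)$ and $Q\ge K/\Lambda$, and let the channel be $\Lambda$-confined.
Let $\ell\ge H(X|Y)/K$ satisfy $K/\Lambda\le2^{\ell}\le\Lambda K$.
Then, for all large $K$,
\begin{equation*}
H(w\mid u,\Gamma,Y_1,\ldots,Y_D)\le\theta DK
\end{equation*}
for every allocation such that $|\sum_j(l_j-\ell)|\le1$ on each interval of $[1:D]$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:window}, which uses Appendices~\ref{app:shift} and~\ref{app:chain}.
\end{IEEEproof}

\subsection{Equivocation of the Messages}

Let $\mathbf{Y}^{(k)}$ denote the outputs of the body when $k$ users transmit.
In this subsection, $G$ stands for the matrices of the body.
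The hypotheses of Theorem~\ref{thm:main} are in force, and all estimates are uniform over $n/2\le n'\le n-1$.

\begin{lemma}\label{lem:joint}
$H(\bar w_1,\ldots,\bar w_K\mid\mathbf{Y}^{(K)},G)\le K\log K+o(nK)$.
\end{lemma}
\begin{IEEEproof}
If $\lambda>0$, the channel is confined with $\cL^*=\F_2^J$.
If $\lambda=0$, append $b$ to the output whenever $|\cL(y)|>\Lambda\Ka$.
This makes the channel confined, does not increase $H(X|Y)$, and reveals $o(1/J)KJ=o(K)$ bits per slot.
It therefore suffices to prove the lemma for the confined channel, with $\ell$ unchanged.
In both cases, $\ell\le\log K+\mathcal{O}(1)$.
Also, $I(X;Y)\le\log\binom{Q+K-1}{K}\le K\log(e(Q+K)/K)$, so $\ell\ge\log K-\mathcal{O}(1)$.
After enlarging $\Lambda$, the hypotheses of Proposition~\ref{prop:window} hold.

We apply the chain rule over slots.
The blocks of slot $0$ cost at most $K\log(\Lambda K)$ bits.
Any later slot $j$ costs $\mathcal{O}(K)$ bits, for the following reason.
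Given $G$ and the earlier blocks, the parity $p_i$ of each user is known.
Let $N_p$ and $L_p$ count the users and the entries of $\cL^*(Y_j)$ with parity $p$.
By the log-sum inequality, the cost is at most
\begin{equation*}
\E\sum_p N_p\log L_p\le K\log\Lambda+\sum_i\E\log N_{p_i}.
\end{equation*}
Two users have the same parity with probability at most $1/Q+2^{-l_j}$, so $\E N_{p_i}=\mathcal{O}(1)$.

Now fix $\theta$, take $D$ from Proposition~\ref{prop:window}, and let $a_0=\lceil(D+1)\lceil\ell\rceil/R\rceil=o(n)$.
Consider slots $a+1,\ldots,a+D$ of the body, with $a\ge a_0$.
The prefix $w_i(\le a)$ has at least $aR\ge(D+1)\lceil\ell\rceil$ bits.
Its contribution to the parities of these slots is $u_i=w_i(\le a)G'$, where $G'$ is a uniform matrix with at most $D\lceil\ell\rceil$ columns.
Thus $G'$ has full column rank except with probability $2^{-\lceil\ell\rceil}=\mathcal{O}(1/K)$.

Given any such $G'$, the vectors $u_i$ are independent and uniform.
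They are also independent of the new blocks and of the remaining rows of $G_{a+1},\ldots,G_{a+D}$.
The slots therefore form a dithered window, and they cost at most $\theta DK$ bits.
Given any other $G'$, they cost at most $DK\log(\Lambda K)$ bits, which adds $\mathcal{O}(D\log K)$ on average.

Disjoint windows cover all but $a_0+D=o(n)$ of the slots after slot $0$.
The total is at most $K\log K+\theta nK+o(nK)$, and $\theta$ is arbitrary.
\end{IEEEproof}

A small joint entropy does not by itself make each message nearly known, because the ambiguities could be strongly correlated.
The $K-\Ka$ spare users rule this out.
This step is a version of the pinning argument of Montanari~\cite{montanari}.
Here pinning costs nothing, since the receiver can simulate the pinned users.

\begin{lemma}\label{lem:single}
There is a threshold $s=o(n)$, with $s\to\infty$, such that $\Pr(\bar w_1\notin\cM)\to0$.
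\end{lemma}
\begin{IEEEproof}
Put $h_k=H(\bar w_1|\mathbf{Y}^{(k)},G)$.
By Assumption~\ref{as:channel}(a), a receiver that holds $(\mathbf{Y}^{(k)},G)$ can generate further messages together with the outputs of the enlarged system.
Data processing shows that $h_k$ is nondecreasing and that $h_k\le H(\bar w_k|\bar w_{k+1},\ldots,\bar w_K,\mathbf{Y}^{(K)},G)$.
Lemma~\ref{lem:joint} then gives
\begin{equation}\label{eq:sumh}
\sum_{k=1}^K h_k\le K\log K+o(nK).
\end{equation}

Let $\xi_k$ be $k$ times the posterior probability of the true value of $\bar w_1$ in the $k$-user system.
Let $n_z$ count the users with $\bar w_i=z$.
By symmetry, the posterior probability of $z$ is $\E[n_z/k\mid\mathbf{Y}^{(k)},G]$.
The body carries more than $\log K$ bits, so Jensen's inequality gives
\begin{equation*}
\E\xi_k\le\frac1k\,\E\sum_z n_z^2\le2 .
\end{equation*}
Hence $h_k=\log k-\E\log\xi_k\ge\log k-1$.
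The left side of~\eqref{eq:sumh} is therefore at least $\Ka\log\Ka-\mathcal{O}(K)+(K-\Ka)h_{\Ka}$.
As $K-\Ka\ge\varepsilon\Ka$, we obtain $h_{\Ka}\le\log\Ka+o(n)$.
Finally,
\begin{equation*}
\E\log^+(1/\xi_{\Ka})=h_{\Ka}-\log\Ka+\E\log^+\xi_{\Ka}=o(n).
\end{equation*}
Choose $s\to\infty$ that is $o(n)$ but much larger than this bound, and apply Markov's inequality.
\end{IEEEproof}

\subsection{Allocating Parity Bits to the Tail}
\label{sec:tail}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We design the tail so that each transmitted message survives with probability $1-o(1)$, while the mean number of false survivors is $o(\Ka)$.
This suffices.
Truncating the output to $\Ka$ entries discards no more messages than there are false survivors, and the transmitted messages are distinct with probability $1-o(1)$.
The matrices of the tail are independent of the messages and of $\cM$.

\emph{Light load.}
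Give each tail slot $l=\lceil\log((1+\Lambda)\Ka)\rceil+\gamma$ parity bits.
Here the integer $\gamma$ tends to infinity slowly enough that $\gamma=o(n)$ and $l\le J$.
Let $t=\lceil s/\gamma\rceil+1$.
Since $l=\ell+\gamma+\mathcal{O}(1)$, we have $P=(n-1)\ell+o(n)$.

Extend the entries of $\cM$ through the lists $\cL(Y_j)$ with the ordinary tree decoder, treating paths as bit strings.
A true path is never lost.
A false child of a surviving string $z$ comes either from a user whose prefix differs from $z$ but has the same parity, or from a listed word that nobody sent.
The mean number of false children of $z$ is therefore at most
\begin{equation*}
\Ka2^{-l}+2^{J-l}\Lambda\Ka/Q\le2^{-\gamma}.
\end{equation*}
The mean number $F_j$ of false survivors thus satisfies $F_j\le2^{-\gamma}(F_{j-1}+\Ka)$, with $F_{n'}\le\Ka2^s$.
It follows that $F_{n-1}\le\Ka(2^{s-\gamma t}+1/(2^\gamma-1))=o(\Ka)$.

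\emph{Proportional load.}
Use $t=\lceil\sqrt{sn}\rceil$ slots that contain only parity bits.
Since $R=\mathcal{O}(1)$, again $P=(n-1)\ell+o(n)$.
As $B/\log\Ka\to\infty$, we may take $r\to\infty$ so slowly that, with probability $1-o(1)$, no nonempty set of at most $2r$ users has messages summing to zero.
Condition on such messages and on $\cM$.

Fix an untransmitted string $z$.
Among the vectors $z+w_i$, at most one nonempty subfamily of size at most $r$ sums to zero, and it has at least three members.
Indeed, such a subfamily must have odd size, and two of them would give a forbidden sum of messages.
Linearly independent vectors have independent uniform images under $G_j$.
For fixed $k$, the dependent $k$-tuples contribute $\mathcal{O}(\Ka^{k-3}Q^{1-k})=o(1)$ to the $k$th factorial moment of the number of users who send $zG_j$.
That moment therefore tends to $\lambda^k$, and the number converges in law to a Poisson variable $N$ of mean $\lambda$, uniformly in $z$.
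For a transmitted $z$, the same argument gives $1+N$.

The collision events of distinct pairs of users are pairwise independent, so $\|b\|_2^2/\Ka\to1+\lambda$ in probability.
By Assumption~\ref{as:channel}(c), the word $zG_j$ is listed with limiting probability $\pi_0=\E\pi(N)$ if $z$ is false, and $\pi_1=\E\pi(1+N)>\pi_0$ if $z$ is true.
Keep $z\in\cM$ if its fragment is listed in at least $t(\pi_0+\pi_1)/2$ tail slots.
These slots are conditionally independent, so each test errs with probability $e^{-\Omega(t)}$.
The mean number of false survivors is at most $\Ka2^se^{-\Omega(t)}=o(\Ka)$.
\end{IEEEproof}

\section{Asymptotic Analysis of Specific Channels}
\label{sec:asym}

The following statements are proved in Appendix~\ref{app:cor}.
In the converses, a code is any map from $\F_2^B$ to $(\F_2^J)^n$ shared by the users, and $P=nJ-B$.

\subsection{Light Load}

Let $\psi(\kappa)=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa$, with $\psi(0)=0$.

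\begin{corollary}\label{cor:light}
Consider the noisy A-channel with $\lambda=0$, $\pmi=0$, and $\pfa Q/\Ka\to\kappa\in[0,\infty)$.
Suppose $J=o(\Ka)$, $n\to\infty$, and $n(J-\log\Ka)/\log\Ka\to\infty$.
The tree code achieves $\Pe\to0$ with
\begin{equation}\label{eq:light}
P=(n-1)\Big(\log\frac{\Ka}{e}+\psi(\kappa)\Big)+o(n).
\end{equation}
Every sequence of codes with $\Pe\to0$ has at least this redundancy, up to $o(n)$.
\end{corollary}

The case $\pfa=0$ is the setting of the tree code analysis in~\cite{ccs}.
At the redundancy~\eqref{eq:light}, the expression for the mean number of erroneous paths per root is then at least $e^{n-o(n)}$.
Nevertheless, almost all the messages are determined.
For a sense of scale, take $J=15$ and $\Ka=200$.
The leading terms give $7.36$ information bits per non-root fragment for the tree decoder and $8.80$ for joint decoding.
These figures are not finite-length guarantees.

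\subsection{Proportional Load}

The mutual information of the binary channel that acts on each word, with input probability $\rho$, is
\begin{equation*}
\phi(\rho)=h_2\big(\rho(1-\pmi)+(1-\rho)\pfa\big)-\rho\,h_2(\pmi)-(1-\rho)h_2(\pfa).
\end{equation*}
Let $\rho^*$ be its maximizer.

\begin{corollary}\label{cor:prop}
Consider the noisy A-channel with $\lambda>0$ and fixed $\pmi+\pfa<1$, and suppose $n/\log\Ka\to\infty$.
The tree code achieves $\Pe\to0$ with
\begin{equation*}
\frac Bn\ge\frac{\phi(1-e^{-\lambda})}{\lambda}-o(1).
\end{equation*}
If $1-e^{-\lambda}\le\rho^*$, no sequence of codes with $\Pe\to0$ has a larger limiting rate.
\end{corollary}

Without noise and at $\lambda=\ln2$, the rate is $\log e\approx1.44$ bits per fragment.
Checking codewords individually stops at $-\log(1-e^{-\lambda})=1$ bit for a random codebook.
Viewed as a group testing design on $2^B$ items, the tree code then uses $nQ=(1+o(1))\Ka B$ tests.
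It thus meets the counting bound for approximate recovery.

\begin{corollary}\label{cor:gauss}
Consider the Gaussian slot of Section~\ref{sec:model}, and suppose $n/\log\Ka\to\infty$.
The tree code achieves $\Pe\to0$ with
\begin{equation*}
\frac Bn\ge\frac{1}{\Ka}I(b;\mathbf{A}b+z\mid\mathbf{A})-o(1),
\end{equation*}
where $b$ is the count vector of $\Ka$ independent uniform words.
\end{corollary}

This last result does not require the compressed sensing problem of any single slot to be solvable.

\section{Conclusion}
\label{sec:conc}

For the channels considered here, the gap between tree decoding and the uniform-input capacity is entirely due to the decoder.
Linearity, causality, and the sharing of one generator matrix cost $o(1)$ bits per fragment.

Two limitations remain.
First, we have no efficient way to compute the posterior in~\eqref{eq:short}.
With $l$ parity bits per fragment and exact lists, the tree decoder reaches $\Ka\approx2^l$, and the code itself supports $\Ka\approx e2^l$.
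We do not know the polynomial-time threshold of the unmodified ensemble.
Second, the theorem does not cover a constant miss probability at light load.
In that case $2^{l}/\Ka$ is unbounded, which is outside the range of Lemma~\ref{lem:shift}.

\appendices

\section{Shifted Inputs of Symmetric Channels}
\label{app:shift}

A false hypothesis shifts the parities of the users by a vector $\delta$.
The next lemma says that, if no shift is shared by many users, the shifted and unshifted inputs act almost independently on every symmetric channel.

Let $q=2^l$, and let $p$ be uniform on $(\F_2^l)^k$.
Let $V(y|p)$ and $V'(y|p)$ be channels that are invariant under permutations of the $k$ coordinates.
Write $V(y)$ and $V'(y)$ for their output densities.
With the convention $0/0=0$, define
\begin{equation*}
\Theta(\delta)=\int\frac{\E[V(y|p)\,V'(y|p+\delta)]}{\sqrt{V(y)V'(y)}}\,dy,\qquad\delta\in(\F_2^l)^k .
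\end{equation*}

\begin{lemma}\label{lem:shift}
We always have $\Theta(\delta)\le2^{k+q}$.
Moreover, for every $\Lambda\ge1$ and $\zeta>0$, there is an $\eta>0$ such that the following holds for large $K$, $k\le K$, and $q\le2\Lambda K$.
If, after deleting at most $2\eta K$ coordinates, no value occurs more than $2\eta K$ times in $\delta$, then $\Theta(\delta)\le2^{\zeta K}$.
\end{lemma}
\begin{IEEEproof}
For $\alpha\in(\F_2^l)^k$, let $\chi_\alpha(p)=\prod_i(-1)^{\alpha_i\cdot p_i}$.
For an orbit $O$ of such vectors under coordinate permutations, put
\begin{equation*}
e_O=|O|^{-1/2}\sum_{\alpha\in O}\chi_\alpha,\qquad \rho_O=|O|^{-1}\sum_{\alpha\in O}\chi_\alpha(\delta).
\end{equation*}
The functions $f_y=V(y|\cdot)/\sqrt{V(y)}$ and $f'_y=V'(y|\cdot)/\sqrt{V'(y)}$ have Fourier coefficients that are constant on orbits.
Therefore
\begin{equation*}
\E[f_y(p)f'_y(p+\delta)]=\sum_O\rho_O\,\langle f_y,e_O\rangle\langle f'_y,e_O\rangle .
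\end{equation*}
By Cauchy--Schwarz, $\langle f_y,e_O\rangle^2\le\E[V(y|p)e_O(p)^2]$, and the right side integrates to one.
The same holds for $f'_y$.
Hence $\Theta(\delta)\le\sum_O|\rho_O|$.
There are $\binom{k+q-1}{k}\le2^{k+q}$ orbits, and $|\rho_O|\le1$, which proves the first claim.

Fix a large integer $T$.
Call a coordinate of $\alpha$ \emph{rare} if its value occurs at most $T$ times in $\alpha$.
If at most $K/T$ coordinates are rare, then $\alpha$ takes at most $2K/T$ distinct values.
Choosing these values and their multiplicities shows that the number of such orbits is at most $\sum_{r\le2K/T}\binom qr\binom Kr$.
Choose $T$ so that this is at most $2^{\zeta K/2}$ for large $K$.

For any other orbit, fix $\alpha\in O$ and write
\begin{equation*}
\rho_O=\E\prod_i(-1)^{\alpha_{\sigma(i)}\cdot\delta_i},
\end{equation*}
where $\sigma$ is a uniform permutation.
Let $S$ be the set of undeleted positions $i$ for which coordinate $\sigma(i)$ is rare.
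If $\eta\le1/(4T)$, its size $r$ is at least $K/(2T)$.
Condition on $S$ and on the restriction of $\sigma$ to the complement of $S$.
Then $\sigma$ maps $S$ by a uniform bijection onto a fixed set of rare coordinates.
The conditional expectation is thus $\pm\operatorname{per}(M)/r!$, where $M$ is the corresponding $r\times r$ matrix of signs.

The matrix $M$ is obtained from the $q\times q$ Hadamard matrix by taking each row at most $2\eta K$ times and each column at most $T$ times.
Its operator norm is therefore at most $\sqrt{2\eta KTq}\le2K\sqrt{\eta T\Lambda}$.
We use the inequality $|\operatorname{per}(M)|\le\|M\|^r$ of Gurvits~\cite{gurvits}.
It holds because $\operatorname{per}(M)=\langle v,M^{\otimes r}v\rangle$, where $v$ is the unit vector obtained by symmetrizing the tensor product of the $r$ standard basis vectors.
Thus
\begin{equation*}
\frac{|\operatorname{per}(M)|}{r!}\le\Big(\frac{e\|M\|}{r}\Big)^r\le\big(4eT\sqrt{\eta T\Lambda}\big)^r .
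\end{equation*}
Since $r\ge K/(2T)$, this is at most $2^{-(1+2\Lambda)K}$ when $\eta$ is small enough.
These orbits then contribute at most one in total, and $\Theta(\delta)\le2^{\zeta K/2}+1$.
\end{IEEEproof}

\section{Adaptively Chosen Sets of Users}
\label{app:chain}

The set of users that a false hypothesis gets wrong grows from slot to slot, and it may depend on the outputs.
We show that this freedom is worth little.
Assume the hypotheses of Proposition~\ref{prop:window}.
For one slot $(X,Y)$ with independent uniform inputs and for $I\subseteq[1:K]$, define
\begin{equation*}
g(I)=-\log\Pr(X_I\mid Y,X_{I^{\mathrm c}})-\ell|I|,
\end{equation*}
where the conditional probability is evaluated at the realized $X_I$.
Let $g_1,\ldots,g_D$ be independent copies of this random function.
A \emph{chain} is a sequence $I_1\subseteq\cdots\subseteq I_D\subseteq[1:K]$.
There are $(D+1)^K$ chains.

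\begin{lemma}\label{lem:chain}
For every $\zeta>0$, there is a constant $A=A(\zeta,\Lambda)$ such that
\begin{equation*}
\E\max_{\mathrm{chains}}\sum_{j=1}^Dg_j(I_j)\le\zeta DK+AK\big(\sqrt{2D\ln(D+1)}+2\sqrt D\big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
By symmetry, $H(X_i|Y,X_{i+1},\ldots,X_K)$ is nondecreasing in $i$.
So $H(X_I|Y,X_{I^{\mathrm c}})\le|I|H(X|Y)/K$, and $\E g(I)\le0$ for every fixed $I$.

\emph{A Lipschitz majorant.}
Define
\begin{equation*}
\hat g(I)=\max_{I'}\big\{g(I')-A|I\triangle I'|\big\}.
\end{equation*}
This function dominates $g$ and is $A$-Lipschitz for the symmetric difference.
We claim that $\E\hat g(I)\le\zeta K$ when $A$ is large.

Fix $I$ and $I'$.
Put $U=I\cup I'$, $S=U\setminus I$, and $S'=U\setminus I'$, and let $r=|S|$ and $r'=|S'|$.
Let $c=\Lambda(1+\Lambda)$.
Given $Y$, the vector $X_S$ has at most $(\Lambda K)^r$ possible values, so
\begin{equation}\label{eq:add}
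\E\,2^{g(U)-g(I)}=2^{-\ell r}\,\E\frac{1}{\Pr(X_S|Y,X_{U^{\mathrm c}})}\le c^{\,r}.
\end{equation}
We also have
\begin{equation}\label{eq:remove}
\E\,2^{g(I')-g(U)}=2^{\ell r'}\,\E\Pr(X_{S'}|Y,X_{U^{\mathrm c}})\le\frac{(cK)^{r'}}{r'!}.
\end{equation}
To see this, note that the last expectation is a collision probability, so it can only increase if we also condition on the count vector of $X_U$.
Then $X_U$ is a uniform arrangement of a known multiset.
Reveal the users of $S'$ one at a time.
The probability of $X_{S'}$ is a product of $r'$ fractions whose denominators multiply to at least $r'!$.
Each numerator is one plus the number of still unrevealed users in $U$ with the same word.
Averaging in the order of revelation bounds the mean of their product by $(1+K/Q)^{r'}\le(1+\Lambda)^{r'}$.

Let $a=(c2^{-A})^{1/2}$.
Combine~\eqref{eq:add} and~\eqref{eq:remove} by Cauchy--Schwarz and sum over $I'$ to get
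\begin{equation*}
\E\,2^{(\hat g(I)-g(I))/2}\le\sum_{r}\frac{(aK)^r}{r!}\sum_{r'}\Big(\frac{(a^{2/3}K)^{r'}}{r'!}\Big)^{3/2}\le\exp\Big(aK+\frac32a^{2/3}K\Big).
\end{equation*}
The claim follows from Jensen's inequality, since $a\to0$ as $A\to\infty$.

\emph{Choice of the users.}
Let $\bar g_j(k)$ be the average of $\hat g_j$ over all sets of size $k$.
Relabeling the users by an independent uniform permutation $\sigma_j$ in each slot preserves the joint law of the functions $\hat g_j$ and leaves $\bar g_j$ unchanged.
Condition on the functions and fix a chain.
Expose the elements of $\sigma_j(I_j)$ one at a time.
By the swap coupling, each increment of the Doob martingale of $\hat g_j(\sigma_j(I_j))$ has range at most $2A$.
Hoeffding's lemma shows that $\sum_j[\hat g_j(\sigma_j(I_j))-\bar g_j(|I_j|)]$ is centered and sub-Gaussian with variance proxy $DKA^2$.
Its maximum over all chains therefore has mean at most $AK\sqrt{2D\ln(D+1)}$.

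\emph{Choice of the sizes.}
Put $d_j(k)=\bar g_j(k)-\bar g_j(k-1)$, so that $|d_j(k)|\le A$.
For $k_1\le\cdots\le k_D$,
\begin{equation*}
\sum_j\bar g_j(k_j)=\sum_j\E\bar g_j(k_j)+\sum_j\big[\bar g_j(0)-\E\bar g_j(0)\big]+\sum_{k=1}^K\ \sum_{j:\,k_j\ge k}\big[d_j(k)-\E d_j(k)\big].
\end{equation*}
The first sum is at most $\zeta DK$.
The second has mean zero and does not depend on the sizes.
Each inner sum in the third runs over a suffix of $[1:D]$ and has independent centered terms.
By Doob's $L^2$ inequality, its maximum over suffixes has mean at most $2A\sqrt D$.
Adding the bounds proves the lemma.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:window}}
\label{app:window}

Let $\zeta=\theta/4$, and take $\eta$ and $A$ from Lemmas~\ref{lem:shift} and~\ref{lem:chain}.
Neither depends on $D$.
We keep $D$ fixed as $K\to\infty$ and choose it at the end.
Note that $K/(2\Lambda)\le2^{l_j}\le2\Lambda K$.

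Because of the dithers, the words $X_i(j)$ in~\eqref{eq:window} are independent and uniform, and they are independent of $\Gamma$.
Write $X(j)$ for the inputs of slot $j$.
A hypothesis $w+\Delta$ adds to $X_i(j)$ the offset
\begin{equation*}
d_i(j)=\big(\Delta_i(j),\delta_i(j)\big),\qquad\delta_i(j)=\Delta_i(<j)\,\Gamma_j .
\end{equation*}
By Bayes' rule, the entropy to be bounded is $\E\log Z$, where
\begin{equation}\label{eq:Z}
Z=\sum_\Delta\prod_{j=1}^D\frac{W(Y_j|X(j)+d(j))}{W(Y_j|X(j))}.
\end{equation}

\subsection{Patterns of Shared Errors}

Given $\Delta$, call a prefix $\Delta_i(\le j)$ \emph{popular} if at least $\eta K$ users have it.
Let $\tau_i\in[0:D]$ be the number of blocks in the longest popular prefix of $\Delta_i$.
The \emph{pattern} of $\Delta$ is the list of pairs $(\tau_i,\Delta_i(\le\tau_i))$ for $i\in[1:K]$.
It determines the chain $I_j=\{i:\tau_i<j\}$, with $I_0=\emptyset$.
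Given $\Gamma$, it also determines $d_i(j)$ for all $i\notin I_j$.

There are at most $(D+1)/\eta$ popular prefixes, each with at most $DJ=o(K)$ bits.
Hence the set $\cA$ of all patterns satisfies
\begin{equation}\label{eq:patterns}
\log|\cA|\le K\log\frac{D+1}{\eta}+o(K).
\end{equation}

Call $\Delta$ \emph{regular at slot $j$} if, after deleting at most $\eta K$ users from $I_{j-1}$, no value of $\delta_i(j)$ occurs more than $2\eta K$ times among the rest of $I_{j-1}$.
For a given pattern and $\Gamma$, this depends only on $\Delta(<j)$.
Call $\Delta$ \emph{regular} if it is regular at every slot.

\subsection{Irregular Hypotheses}

A \emph{candidate} of length $j$ for user $i$ is a value of $\Delta_i(\le j)$ such that $X_i(j')+d_i(j')\in\cL^*(Y_{j'})$ for all $j'\le j$.
Every nonzero term of~\eqref{eq:Z} consists of candidates.

Condition on $\Gamma$ and on the slots before $j$.
A candidate of length $j-1$ fixes $\delta_i(j)=\delta$.
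Its extensions correspond to the entries of $\cL^*(Y_j)$ whose parity differs from that of $X_i(j)$ by $\delta$.
For fixed $\delta$, the mean number of such entries is the same for every $i$.
Averaging over $i$ bounds it by $\Lambda\,\E\max_pN_p$, where $N_p$ counts the users with parity $p$.
This is $\mathcal{O}(\log K)$, because $K$ independent uniform parities fall into $\Omega(K)$ bins.
Each user therefore has $\mathcal{O}(\log^DK)$ candidates on average.

Say that two users \emph{clash} if, for some $j$, they have distinct candidates of length $j-1$ with the same image under $\Gamma_j$.
These candidates are independent of $\Gamma_j$.
With probability $1-K^{-\Omega(1)}$, the users have at most $K^{1.1}$ candidates of length $j-1$ in total.
In that case, the conditional mean number of pairs that clash at $j$ is at most $K^{2.2}2^{-l_j}=\mathcal{O}(K^{1.2})$.
Hence the event $\mathcal{G}$ that at most $K^{3/2}$ pairs clash has probability $1-K^{-\Omega(1)}$.

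On $\mathcal{G}$, delete the users who clash with more than $\eta K$ others.
There are at most $2\sqrt K/\eta\le\eta K$ of them.
Consider a nonzero term of~\eqref{eq:Z} and an undeleted $i\in I_{j-1}$.
Any user with the same value of $\delta(j)$ either clashes with $i$ or shares the prefix $\Delta_i(<j)$, which is not popular.
So on $\mathcal{G}$, every nonzero term is regular.

Let $c_i$ be the number of candidates of length $D$ for user $i$.
It is determined by $(u,\Gamma,Y_1,\ldots,Y_D)$, and the posterior has at most $\prod_ic_i$ atoms.
Since $1/Z$ is the posterior probability of the truth, $\E[Z/\prod_ic_i]\le1$.
Using $\log c_i\le2\sqrt{c_i}$ and Cauchy--Schwarz, we find
\begin{equation}\label{eq:bad}
\E[\mathbf{1}_{\mathcal{G}^{\mathrm c}}\log Z]\le1+2K\sqrt{\Pr(\mathcal{G}^{\mathrm c})\,\E c_1}=o(K).
\end{equation}

\subsection{Regular Hypotheses}

Fix a pattern $a\in\cA$.
Let $x_j$ be the true words of the users outside $I_j$ in slot $j$, and let $x'_j$ be these words shifted as the pattern prescribes.
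Let $W_I(y|x)$ be the output density when the users outside $I$ send $x$ and those in $I$ send independent uniform words.
Put $P_j=W_{I_j}(Y_j|x_j)$ and $P'_j=W_{I_j}(Y_j|x'_j)$, and define
\begin{equation*}
U_a=\sum_{\Delta}\prod_j\frac{2^{-m_j|I_j|}\,W(Y_j|X(j)+d(j))}{\sqrt{P_jP'_j}},\qquad S_a=\prod_j\frac{P'_j}{P_j}.
\end{equation*}
The sum is over regular $\Delta$ with pattern $a$.
If some $P'_j$ vanishes, so do the corresponding numerators, and we set $U_a=0$.

By Bayes' rule,
\begin{equation*}
m_j|I_j|+\log\frac{P_j}{W(Y_j|X(j))}=g_j(I_j)+(\ell-l_j)|I_j| .
\end{equation*}
Each user belongs to $I_j$ on a suffix of the window, so $\sum_j(\ell-l_j)|I_j|\le K$.
The regular hypotheses with pattern $a$ therefore contribute to $Z$ at most
\begin{equation}\label{eq:factor}
U_a\,\sqrt{S_a}\;2^{K+\sum_jg_j(I_j)} .
\end{equation}

Given $x_j$, the output $Y_j$ has density $W_{I_j}(\cdot|x_j)$, so $\E S_a\le1$.

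To bound $\E U_a$, condition on $\Gamma$.
Enlarge the sum to all $\Delta$ that have the prefixes prescribed by $a$ and are regular with respect to its sets $I_j$.
For fixed $\Delta$, the expectation factors over slots, and factor $j$ depends only on $\Delta(\le j)$.
We sum over the free blocks $(\Delta_i(j))_{i\in I_j}$ in the order $j=D,D-1,\ldots,1$.

In slot $j$, condition also on $x_j$, and let $p$ be the parities of the users in $I_j$.
Let $V(y|p)$ be the channel obtained by averaging over the information bits of these users while the others send $x_j$.
Define $V'$ in the same way from $x'_j$.
Both channels are symmetric in $p$, and their output densities are $W_{I_j}(\cdot|x_j)$ and $W_{I_j}(\cdot|x'_j)$.
Given $p$, the output $Y_j$ has density $V(\cdot|p)$.
Summing the numerator over the free blocks gives $V'(Y_j|p+\delta)$, where $\delta=(\delta_i(j))_{i\in I_j}$.
The expected sum is thus exactly the quantity $\Theta(\delta)$ of Appendix~\ref{app:shift}.

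If $|I_j\setminus I_{j-1}|\le\eta K$, delete these users as well as those allowed by regularity.
Lemma~\ref{lem:shift} then gives $\Theta(\delta)\le2^{\zeta K}$.
There are at most $1/\eta$ other slots, and in each of them $\Theta(\delta)\le2^{(1+2\Lambda)K}$.
Consequently,
\begin{equation}\label{eq:U}
\log\E U_a\le\zeta DK+(1+2\Lambda)K/\eta .
\end{equation}

\subsection{Collecting the Bounds}

On $\mathcal{G}$, the bound~\eqref{eq:factor} gives
\begin{equation*}
\log Z\le\log|\cA|+\log\Big(1+\sum_aU_a\Big)+\frac12\log\Big(1+\sum_aS_a\Big)+K+\max_{\mathrm{chains}}\sum_jg_j(I_j).
\end{equation*}
Every term on the right is nonnegative, since $g_j(\emptyset)=0$.
Take expectations and use Jensen's inequality, \eqref{eq:patterns}, \eqref{eq:bad}, \eqref{eq:U}, and Lemma~\ref{lem:chain}:
\begin{equation*}
\frac{\E\log Z}{K}\le2\zeta D+\frac52\log\frac{D+1}{\eta}+\frac{1+2\Lambda}{\eta}+1+A\big(\sqrt{2D\ln(D+1)}+2\sqrt D\big)+o(1).
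\end{equation*}
The first term equals $\theta D/2$.
For $D$ large enough, the other explicit terms sum to at most $\theta D/4$.
All the estimates are uniform in the allocation, so the proposition follows.

\section{Proofs for Specific Channels}
\label{app:cor}

In each achievability proof, we apply Theorem~\ref{thm:main} for every fixed $\varepsilon$ and then let $\varepsilon\to0$ sufficiently slowly.

\subsection{Proof of Corollary~\ref{cor:light}}

\emph{Achievability.}
Suppose the $K$ uniform inputs take $K-r$ distinct values and the list has $S$ other entries.
Given the list and $r$, specify which users repeat an earlier word, whom they repeat, and the distinct words in order.
The number of possible inputs is at most
\begin{equation*}
\binom Kr K^r\,(K-r)!\binom{K+S}{K}\le\binom Kr e^r\,K!\binom{K+S}{K}.
\end{equation*}
We have $\E r\le K^2/Q=o(K)$ and $\E S\le(\kappa+o(1))K$.
Also $\log\binom{K+S}{K}\le K\psi(S/K)$, and $\psi$ is increasing and concave.
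Hence $\ell\le\log(K/e)+\psi(\kappa)+o(1)$.
In particular, $R\ge J-\log\Ka-\mathcal{O}(1)$, so Theorem~\ref{thm:main} applies.

\emph{Converse.}
Generate the false alarms of each slot by adding a Poisson number of independent uniform words, with mean $\mu=-Q\ln(1-\pfa)=(\kappa+o(1))\Ka$.
Let $r=\max\{0,\lfloor\mu-\Ka^{2/3}\rfloor\}$.
With probability $1-o(1)$, only $o(n)$ slots receive fewer than $r$ added words.
Condition on this event.
It is independent of the messages, and the conditional error probability $\varepsilon'$ is still $o(1)$.

Let $k=\lfloor(1-\varepsilon')\Ka\rfloor$.
The number of decoded users has mean at least $k$, so it is at least $k$ with probability at least $1/\Ka$.
By symmetry, users $1,\ldots,k$ are all decoded with probability at least $2^{-\Ka}/\Ka\ge2^{-2\Ka}$.

For an upper bound on this probability, fix the code, the randomness of the decoder, the other messages, and the numbers of added words.
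Put $r_j=r$ if slot $j$ has at least $r$ added words, and $r_j=0$ otherwise.
Fix all but $r_j$ of its added words.
The list is now a function of the multiset formed by $k$ fragments and $r_j$ uniform words.
There are at most $(Q+k+r_j)^{k+r_j}/(k+r_j)!$ such multisets.
Given the messages, each has probability at most $r_j!/Q^{r_j}$.
Each output of the decoder is correct for at most $\Ka^k$ tuples $(w_1,\ldots,w_k)$.
The conditional probability of success is thus at most
\begin{equation*}
\Ka^k\,2^{-kB}\prod_j\Big(1+\frac{k+r_j}{Q}\Big)^{k+r_j}\frac{Q^k\,r_j!}{(k+r_j)!}.
\end{equation*}
By Stirling's formula, we conclude that
\begin{equation*}
-2\Ka\le k\log\Ka-kB+kn\Big(J-\log\frac{\Ka}{e}-\psi(\kappa)\Big)+o(n\Ka).
\end{equation*}
Dividing by $k$ gives the required lower bound on $P=nJ-B$.

\subsection{Proof of Corollary~\ref{cor:prop}}

\emph{Achievability.}
Let $\rho=1-e^{-(1+\varepsilon)\lambda}$.
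With a Poisson number of users of mean $K$, the list has a product law $\tilde P$ over words.
This number equals $K$ with probability at least $1/(e\sqrt K)$, so the law of $Y$ is at most $e\sqrt K\tilde P$ pointwise.
Hence
\begin{equation*}
H(Y)\ge-\E\log\tilde P(Y)-\mathcal{O}(\log K)=Q\,h_2\big(\rho(1-\pmi)+(1-\rho)\pfa\big)-o(K).
\end{equation*}
Subtracting $H(Y|X)=Q(\rho h_2(\pmi)+(1-\rho)h_2(\pfa))+o(K)$ gives $R\ge\phi(\rho)/((1+\varepsilon)\lambda)-o(1)$.
Theorem~\ref{thm:main} applies and gives $B\ge nR-o(n)$.

\emph{Converse.}
Fix a code.
If one user sends a given word in a given slot with probability $\nu$, then some user does so with probability $1-(1-\nu)^{\Ka}$.
By concavity, the average $\bar\rho$ of these probabilities over words and slots is at most $1-e^{-\lambda}+o(1)$.
The noise is memoryless and $\phi$ is concave, so the outputs carry at most $nQ\phi(\bar\rho)$ bits about the messages.
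Fano's inequality for lists gives
\begin{equation*}
\Ka B\le nQ\phi(\bar\rho)+\Ka(1+\log\Ka+\Pe B).
\end{equation*}
The function $\phi$ is continuous, and it is nondecreasing on $[0,\rho^*]$.
Since $\log\Ka=o(n)$, the claim follows.

\subsection{Proof of Corollary~\ref{cor:gauss}}

Let $I_k$ be the mutual information of one slot with $k$ independent uniform users.
Revealing the additional users lets the receiver subtract them, so $I_K\ge I_{\Ka}$.
By Assumption~\ref{as:channel}(c), the word of one user is listed with probability $\pi_1+o(1)$, while an independent uniform word is listed with probability $\pi_0+o(1)$.
Pinsker's inequality and the independence of the users give $I_{\Ka}=\Omega(\Ka)$.
Also $I_{\Ka}\le H(b)=\mathcal{O}(\Ka)$.
Theorem~\ref{thm:main} therefore applies with $R\ge I_{\Ka}/K$, which differs from $I_{\Ka}/\Ka$ by $\mathcal{O}(\varepsilon)$.

\begin{thebibliography}{99}

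\bibitem{polyanskiy}
Y.~Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017, pp. 2523--2527.

\bibitem{ccs}
V.~K. Amalladinne, J.-F. Chamberland, and K.~R. Narayanan, ``A coded compressed sensing scheme for uncoordinated multiple access,'' arXiv preprint, Sept. 2018.

\bibitem{fengler}
A.~Fengler, P.~Jung, and G.~Caire, ``SPARCs for unsourced random access,'' arXiv:1901.06234.

\bibitem{lancho}
A.~Lancho, A.~Fengler, and Y.~Polyanskiy, ``Finite-blocklength results for the A-channel: Applications to unsourced random access and group testing,'' in \emph{Proc. Allerton Conf.}, 2022, arXiv:2210.01951.

\bibitem{andreev}
K.~Andreev, P.~Rybin, and A.~Frolov, ``Coded compressed sensing with list recoverable codes for the unsourced random access,'' arXiv:2201.07695.

\bibitem{ccsamp}
V.~K. Amalladinne, A.~K. Pradhan, C.~Rush, J.-F. Chamberland, and K.~R. Narayanan, ``Unsourced random access with coded compressed sensing: Integrating AMP and belief propagation,'' \emph{IEEE Trans. Inf. Theory}, 2022.

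\bibitem{changwolf}
S.-C. Chang and J.~K. Wolf, ``On the $T$-user $M$-frequency noiseless multiple-access channel with and without intensity information,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, pp. 41--48, 1981.

\bibitem{bassalygo}
L.~Bassalygo and M.~Pinsker, ``Calculation of the asymptotically optimal capacity of a $T$-user $M$-frequency noiseless multiple-access channel,'' in \emph{Numbers, Information and Complexity}, 2000, pp. 177--180.

\bibitem{villani}
L.~Villani and D.~Yang, ``Planted matchings in random hypergraphs,'' arXiv:2612.05323.

\bibitem{liva}
G.~Liva and Y.~Polyanskiy, ``On coding techniques for unsourced multiple-access,'' in \emph{Proc. Asilomar Conf. Signals, Systems, and Computers}, 2021.

\bibitem{senkim}
P.~Sen and Y.-H. Kim, ``Homologous codes for multiple access channels,'' arXiv:1801.07695.

\bibitem{coja}
A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal group testing,'' arXiv:1911.02287.

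\bibitem{tran}
T.-K. Tran and J.~Scarlett, ``Improved constants in the Kautz--Singleton construction for probabilistic group testing,'' arXiv:2611.25468.

\bibitem{montanari}
A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommunications}, 2008.

\bibitem{gurvits}
L.~Gurvits, ``On the complexity of mixed discriminants and related problems,'' in \emph{Proc. Mathematical Foundations of Computer Science}, 2005.

\end{thebibliography}

\end{document}
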